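# Predicting a RUM across Slate Sizes: A Müntz–Szász Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which slate sizes must be observed in order to predict a Random Utility Model (RUM) on slates of another size. Suppose that the winner distributions are known for all slates whose size lies in a set $K$. We show that the best possible average error on slates of size $m$ is polynomially equivalent to the Blaschke product $\prod_{k\in K}|k-m|/(k+m)$. The constants do not depend on $K$, on $m$, or on the number of items, and the characterization extends to inexact data. In particular, an infinite set of sizes determines all other sizes on average, as the universe grows, if and only if $\sum_{k\in K}1/k$ diverges: prime sizes suffice and square sizes do not. The known $\Theta(\sqrt n)$ threshold for learning from small slates is the case $K=\{2,\dots,k\}$.

## 1 INTRODUCTION

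In discrete choice, a user is shown a *slate* of items from a universe $[n]$ and selects one of them. A *Random Utility Model* (RUM) describes a population of users by a distribution over rankings of $[n]$. Each user selects the available item that they rank highest, so every slate gets a *winner distribution*.

Chierichetti et al. (2023) showed how to find a RUM that nearly minimizes the average $\ell_1$-error over all slates of one constant size $k$. The RUM they return also makes predictions on slates of every other size, and it is natural to ask whether these can be trusted. The same issue arises in their experiments. There, a choice from a large slate is converted into choices from its sub-slates that contain the winner, and the authors caution that this may introduce a bias.

We study the general form of the question. *If two RUMs agree on the slates whose size lies in $K$, how far apart can they be on a typical slate of size $m$?* Write $\Delta_n(K,m)$ for the largest possible average $\ell_1$-distance. Up to a factor of two, this is the minimax error of predicting size $m$ from the sizes in $K$.

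**Our Contributions.** We answer the question for all $n$, $K$ and $m$, up to the constant in an exponent. For an absolute constant $c>0$ (Theorem 15),

$$
\frac{B(K,m)}{160}\;\le\;\Delta_n(K,m)\;\le\;20\,B(K,m)^{c},
\qquad\text{where}\quad B(K,m)=\prod_{k\in K}\frac{|k-m|}{k+m}.
$$

Roughly, each observed size $k$ contributes $\min(k/m,\,m/k)$ to the logarithm of the accuracy, and the contributions add up. The theorem also covers RUMs that agree only to within an average error $\delta$, which is the kind of guarantee that fitting algorithms provide. We obtain the following consequences and refinements.

(i) An infinite set $K$ determines a size $m\notin K$, as $n\to\infty$, exactly when $\sum_{k\in K}1/k=\infty$.

(ii) When all observed sizes exceed $m$, there is an explicit predictor. It applies the conversion above to each size separately and then extrapolates with a polynomial. Its error is at most $\prod_{k\in K}(1-m/k)$, and this is exactly optimal when $K=\{h+1,\dots,n\}$.

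(iii) Slates of size at most $k$, known to accuracy $\delta$, predict sizes up to $\Theta(k\cdot\min\{k,\log(1/\delta)\})$ and no further.

(iv) To predict every slate to within $\epsilon=e^{-L}$, it is necessary and sufficient to observe $\Theta(L\log(n/L))$ different sizes.

The upper bounds reduce the problem to a question about the maximum of a random subset of $[n]$. For the lower bound, we turn any rational function that is bounded on a half-plane into a pair of RUMs. On every slate of size $k$, the distance between the two RUMs is at most the modulus of the function at $k$.

**Previous Work.** The closest result is due to Chierichetti et al. (2024). They prove that knowing *all* slates of size at most $k=\Theta(\sqrt n)$ is necessary and sufficient to predict all slates with small constant error. That setting is closely tied to approximate inclusion–exclusion and the approximate degree of AND (Linial and Nisan, 1990; Kahn et al., 1996). Item (iii) parallels the degree–weight tradeoffs known there (Bogdanov and Williamson, 2017; Huang and Viola, 2022). Those arguments use all degrees up to a threshold, whereas our $K$ is arbitrary and may lie on either side of $m$.

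Almanza et al. (2022) and Chierichetti et al. (2023) give algorithms for fitting RUMs. Manski (2007), Farias et al. (2013) and Scheid et al. (2026) bound the choice probabilities of an unobserved slate for a given dataset. We are not aware of earlier bounds in terms of a general set of sizes.

The condition $\sum 1/k=\infty$ is the one under which the monomials $x^k$, with the constants, span a dense subspace of $C[0,1]$ (Müntz, 1914; Szász, 1916). It also governs when expected sample maxima determine a distribution on the line (see Huang, 1989). We borrow several ideas from this theory, for which Borwein and Erdélyi (1995) is a general reference:

- Blaschke products measure the error of Müntz approximation, and their inverse Laplace transforms serve as witnesses (e.g., Newman, 1974).
- Lemma 7 is a finite-population analogue of an estimate of von Golitschek (1983).
- Our separation condition is that of Carleson (1958).
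- Complex-analytic estimates in the style of Section 4 are standard for polynomials with bounded coefficients (Borwein et al., 1999).

The classical theorems do not apply directly, for two reasons. Slates are drawn without replacement, so monomials become ratios of binomial coefficients, which are not bounded on a half-plane. Also, a witness must be realized by two actual distributions over rankings that agree slate by slate.

**Organization.** Section 2 fixes notation. Sections 3 and 4 bound the error of predicting from larger and from smaller slates, and Section 5 proves the lower bound. Section 6 combines these into the main theorem and derives its consequences. The Appendix sharpens one upper bound for large universes.

## 2 PRELIMINARIES

A *$k$-slate* is a subset of $[n]=\{1,\dots,n\}$ of size $k$. For a permutation $\pi$ of $[n]$ and a slate $S$, let $\pi(S)$ be the item of $S$ that $\pi$ ranks highest. Averages are uniform, empty products equal $1$, and $\max\varnothing=0$.

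**Definition 1 (RUM).** A RUM $R$ is a distribution over permutations of $[n]$. Its winner distribution $R_S$ is the law of $\pi(S)$ for $\pi\sim R$. For two RUMs, let
$$d_k(R,R')=\operatorname*{avg}_{|S|=k}|R_S-R'_S|_1 .$$

**Problem 2 (Prediction across sizes).** Given $K\subseteq\{2,\dots,n\}$, $2\le m\le n$ and $0\le\delta<1$, estimate
$$\Delta_n(K,m,\delta)=\max\{d_m(R,R') : d_k(R,R')\le\delta\text{ for all }k\in K\}.$$
We write $\Delta_n(K,m)$ when $\delta=0$.

To interpret this quantity, suppose that the data are within average error $\delta/2$ of an unknown RUM at each size in $K$. Then every RUM that fits the data equally well has error at most $\Delta_n(K,m,\delta)$ at size $m$. No predictor can guarantee less than half of this, since the data may be the midpoint of an extremal pair.

For positive reals $u,v$ and a finite set $Q$ of positive reals, let $\rho(u,v)=|u-v|/(u+v)$ and
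$$
B(Q,v)=\prod_{u\in Q}\rho(u,v),\qquad
M(Q,v)=\prod_{u\in Q}\Big(1-\frac{\min(u,v)}{\max(u,v)}\Big),\qquad
H(Q)=\sum_{u\in Q}\frac1u .
$$
Let $G(u,v)=\ln(1/\rho(u,v))$, with $G(u,u)=\infty$. If $x=\min(u,v)/\max(u,v)$, then $\rho=(1-x)/(1+x)$. Hence
$$
M^2\le B\le M,\qquad G\ge 2x,\qquad G\le 3x\ \text{ when } x\le\tfrac12. \tag{1}
$$
We will also use that, for $y_1,\dots,y_r\in[0,1]$,
$$
\sum_{t}y_t\prod_{s\ne t}(1-y_s)\le1, \tag{2}
$$
because the left side is the probability that exactly one of $r$ independent events occurs.

**Lemma 3.** *If $Q$ is a finite set of positive integers and $k\notin Q$ is a positive integer, then $\sum_{j\in Q}G(j,k)\le 5k+3kH(Q)$.*

*Proof.* By (1), the terms with $j>2k$ sum to at most $3kH(Q)$. For $j\le 2k$ we have $\rho(j,k)\ge|j-k|/(3k)$. The product of these factors is at least $\big(k!/(3k)^k\big)^2\ge(3e)^{-2k}\ge e^{-5k}$. ∎

With inexact data, sizes that are very close together carry redundant information. The next definition removes the redundancy.

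**Definition 4 (Net).** Let $0\le\gamma<1$. A set $N$ is *$\gamma$-separated* if $B(N\setminus\{k\},k)\ge\gamma$ for all $k\in N$. A *$\gamma$-net* of $K$ is a $\gamma$-separated set $N\subseteq K$ such that $B(N,k)\le\gamma$ for all $k\in K$.

Subsets of $\gamma$-separated sets are $\gamma$-separated.

**Lemma 5.** *Every finite $K$ has a $\gamma$-net. Its only $0$-net is $K$.*

*Proof.* The second claim holds because $B(N,k)=0$ exactly when $k\in N$. For $\gamma>0$, choose $N\subseteq K$ to maximize $\gamma^{-|N|}\prod\rho(j,k)$, where the product is over unordered pairs in $N$. Removing an element cannot increase this value, which gives separation. Adding an element cannot increase it either, which gives the other condition. ∎

Finally, for $a:[n]\to[-1,1]$ and $k\in[n]$, define
$$F_a(k)=\operatorname*{avg}_{S\subseteq[n],\,|S|=k}a(\max S).$$
Note that $|F_a(k)|\le1$ and $F_a(n)=a(n)$.

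## 3 PREDICTING FROM LARGER SLATES

Let $T$ be an $m$-slate, let $i\in T$, and let $k\ge m$. Define
$$R^{(k)}_T(i)=\operatorname*{avg}_{S\supseteq T,\ |S|=k}R_S(i).$$
Up to normalization, this is how often $i$ is recorded as the winner of $T$ when choices from random $k$-slates are converted into choices from their sub-slates. We have $R_T^{(m)}=R_T$. Given $K\subseteq\{m+1,\dots,n\}$, we therefore predict $R_T$ by Lagrange extrapolation in the slate size:
$$
\widehat R_T=\sum_{k\in K}\lambda_k\,R_T^{(k)},\qquad \lambda_k=\prod_{j\in K\setminus\{k\}}\frac{j-m}{j-k}. \tag{3}
$$
The analysis has two steps. The first reduces the problem to one dimension.

**Lemma 6.** *Let $R$ be a RUM, and fix $w_T\in[-1,1]^T$ for each $m$-slate $T$. There is $a:[n]\to[-1,1]$ such that*
$$\operatorname*{avg}_T\langle w_T,R_T^{(k)}\rangle=\frac mk F_a(k)\qquad\text{for all } m\le k\le n.$$

*Proof.* By linearity we may assume that $R$ is a single permutation. Rename the items so that $\pi(S)=\max S$. Let $a(s)$ be the average of $w_T(s)$ over the $m$-slates $T$ with $\max T=s$, and let $a(s)=0$ for $s<m$.

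Draw a uniform $k$-slate $S$ and a uniform $m$-subset $T$ of $S$. The left side is the expectation of $w_T(\max S)$, counted as $0$ when $\max S\notin T$. Given $\max S=s$, the slate $T$ contains $s$ with probability $m/k$. When it does, it is uniform among the $m$-slates with maximum $s$. ∎

**Lemma 7.** *For every $a:[n]\to[-1,1]$ and $K\subseteq\{m+1,\dots,n\}$,*
$$\Big|F_a(m)-\sum_{k\in K}\lambda_k\frac mkF_a(k)\Big|\le M(K,m).$$

*Proof.* Let $f(k)=F_a(k)/k$. Let $I$ be the polynomial of degree less than $|K|$ that agrees with $f$ on $K$, with $I=0$ if $K=\varnothing$. The claim is that $m|f(m)-I(m)|\le M(K,m)$. We use induction on $|K|$; the empty case is $|F_a(m)|\le1$.

Let $n'=\max K$. For $s\in[n']$, let $a'(s)$ be the expected value of $a$ at the $s$th smallest element of a uniform $n'$-subset of $[n]$. A uniform $k$-subset of that subset is a uniform $k$-subset of $[n]$, so $F_{a'}=F_a$ on $[n']$. We may thus assume that $n=\max K$.

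Let $\tilde a$ be the restriction of $a$ to $[n-1]$, and let $\tilde f(k)=F_{\tilde a}(k)/k$. Conditioning on whether $n\in S$ gives, for $k<n$,
$$F_a(k)=\frac kn\,a(n)+\Big(1-\frac kn\Big)F_{\tilde a}(k),\qquad\text{that is,}\qquad f(k)=f(n)+\Big(1-\frac kn\Big)\tilde f(k).$$
So if $\tilde I$ interpolates $\tilde f$ on $K\setminus\{n\}$, then $I(z)=f(n)+(1-z/n)\tilde I(z)$. Hence
$$f(m)-I(m)=\Big(1-\frac mn\Big)\big(\tilde f(m)-\tilde I(m)\big),$$
and the induction hypothesis completes the proof. ∎

**Theorem 8.** *Let $K\subseteq\{m+1,\dots,n\}$. For every RUM $R$, the predictor (3) satisfies*
$$\operatorname*{avg}_{|T|=m}|R_T-\widehat R_T|_1\le M(K,m)=\prod_{k\in K}\Big(1-\frac mk\Big).$$

*Proof.* Apply Lemma 6 with $w_T$ equal to the sign vector of $R_T-\widehat R_T$. The average error is then the expression bounded in Lemma 7. ∎

**Corollary 9.** *If $N\subseteq\{m+1,\dots,n\}$ is $\gamma$-separated, then $\Delta_n(N,m,\gamma^2)\le 2M(N,m)+\gamma$.*

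*Proof.* Suppose that $d_k(R,R')\le\gamma^2$ for $k\in N$, and form the predictors (3) from $N$. By Theorem 8, it suffices to show that $\operatorname{avg}_T|\widehat R_T-\widehat R'_T|_1\le\gamma$. This is clear if $\gamma=0$, so let $\gamma>0$. An item of $S$ lies in an $m/k$ fraction of the $m$-subsets of $S$, so $\operatorname{avg}_T|R_T^{(k)}-R_T'^{(k)}|_1\le\frac mk\gamma^2$. Moreover,
$$|\lambda_k|=\frac1{B(N\setminus\{k\},k)}\prod_{j\in N\setminus\{k\}}\frac{j-m}{j+k}\le\frac1\gamma\prod_{j\in N\setminus\{k\}}\Big(1-\frac mj\Big).$$
Multiply these two bounds, sum over $k$, and apply (2). ∎

**Exact Optimality.** Let $K=\{h+1,\dots,n\}$ with $h\ge m$. Take any permutation, and obtain a second one by reversing its lowest $h$ items. The two agree on every slate of size greater than $h$, and they disagree on every $m$-slate made of those $h$ items. Their distance at size $m$ is $2\binom hm/\binom nm=2M(K,m)$. So for these sets $\Delta_n(K,m)=2M(K,m)$, and no predictor has a better guarantee than Theorem 8.

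## 4 PREDICTING FROM SMALLER SLATES

In the other direction we must extrapolate $F_a$ to the right end of its range, and we do so by analytic continuation. We first record a standard estimate for bounded holomorphic functions.

**Lemma 10.** *Let $f$ be holomorphic with $|f|\le1$ on $\{\operatorname{Re}z>0\}$. Let $Q$ be a finite set of positive reals, and let $v>0$ lie outside $Q$. Then*
$$|f(v)|\le B(Q,v)+2\max_{u\in Q}\frac{|f(u)|}{B(Q\setminus\{u\},u)}.$$

*Proof.* The map $w=(z-v)/(z+v)$ sends the half-plane onto the unit disc. It sends $v$ to $0$ and each $u\in Q$ to a real point $x_u$ with $|x_u|=\rho(u,v)$. Let $\tilde f$ be $f$ in the new coordinate, and let $b(w)=\prod_u(w-x_u)/(1-x_uw)$. Then
$$|b(0)|=B(Q,v),\qquad |b'(x_u)|=\frac{B(Q\setminus\{u\},u)}{1-x_u^2}.$$
Integrate $\tilde f(w)/(w\,b(w))$ over $|w|=r$ and let $r\to1$. Since $|b|=1$ on the unit circle, the residue theorem gives
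$$\Big|\frac{f(v)}{b(0)}+\sum_{u\in Q}\frac{f(u)}{x_u\,b'(x_u)}\Big|\le1 .$$
Therefore
$$|f(v)|\le B(Q,v)+\sum_{u\in Q}\frac{|f(u)|}{B(Q\setminus\{u\},u)}\,(1-x_u^2)\prod_{u'\ne u}|x_{u'}|.$$
Now use $1-x_u^2\le2(1-|x_u|)$ and (2). ∎

The natural polynomial extension of $F_a$ can be exponentially large away from the integers. To control it, we will discard the values $a(s)$ with $s\le 3n/4$. This perturbs $F_a(k)$ by at most $(3/4)^k$. The next lemma selects sizes at which such a perturbation is harmless.

**Lemma 11.** *Let $\varnothing\ne N\subseteq[n-1]$ and $\Lambda=\ln(1/M(N,n))$. There is $N_0\subseteq N$ with*
$$\min N_0\ge\Lambda/4,\qquad H(N_0)\le4,\qquad M(N_0,n)\le e^{-2\Lambda/3}.$$

*Proof.* Give each $k$ the weight $-\ln(1-k/n)$. This is at least $k/n$, and it is at most $2k/n$ when $k\le n/2$. The total weight of $N$ is $\Lambda$, and $\Lambda\le\ln(n^n/n!)\le n$.

Let $y$ be the least integer such that $y\ge\Lambda/4$ and $H(N\cap[y,n))\le4$, and let $N_0=N\cap[y,n)$. We must show that $N_0$ keeps two thirds of the weight.

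If $y=\lceil\Lambda/4\rceil$, we discarded fewer than $\Lambda/4$ elements, each of weight at most $1/2$.

Otherwise, the minimality of $y$ gives $H(N_0)>3$. The integers in $(n/2,n)$ contribute at most $1$ to this sum, so $y\le n/2$. The discarded weight is then at most $\sum_{k<y}2k/n\le y^2/n$. The weight of $N_0$ is at least $\sum_{k\in N_0}k/n\ge (y^2/n)H(N_0)>3y^2/n$. ∎

**Lemma 12.** *Let $a:[n]\to[-1,1]$, and let $N\subseteq[n-1]$ be $\gamma$-separated. If $|F_a(k)|\le\gamma$ for all $k\in N$, then*
$$|a(n)|\le9\,\big(\gamma+M(N,n)\big)^{1/854}.$$

*Proof.* The case $N=\varnothing$ is trivial, so take $\Lambda$ and $N_0$ from Lemma 11.

*Step 1: a bounded extension.* For complex $z$, let
$$q_z(s)=\prod_{t=s+1}^n\Big(1-\frac zt\Big),\qquad p_z(s)=q_z(s)-q_z(s-1)=\frac zs\,q_z(s).$$
For $k\in[n]$ we have $q_k(s)=\binom sk/\binom nk$, so $p_k$ is the law of the maximum of a uniform $k$-subset. Define the polynomial
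$$P(z)=\sum_{3n/4<s\le n}a(s)\,p_z(s).$$
Then $P(n)=a(n)$. A uniform $k$-subset has maximum at most $3n/4$ with probability at most $(3/4)^k$, so $|P(k)-F_a(k)|\le(3/4)^k$.

Let $D$ be the open disc with diameter $[0,5n/4]$. Writing $x=\operatorname{Re}z$, it is given by $|z|^2<(5n/4)x$. For $z\in D$ and $t>3n/4$,
$$\Big|1-\frac zt\Big|^2=1-\frac{2x}t+\frac{|z|^2}{t^2}\le1-\frac{x}{3t}\le\Big(1-\frac x{6t}\Big)^2,$$
and $1-x/(6t)>0$. Hence $|p_z(s)|\le(6|z|/x)\,p_{x/6}(s)$ for $s>3n/4$. The sum of $p_{x/6}(s)$ over these $s$ telescopes and is at most $1$, so $|P(z)|\le6|z|/x$.

It follows that $f(z)=zP(z)/(8n)$ satisfies $|f|\le1$ on $D$. In addition,
$$f(n)=\frac{a(n)}8,\qquad |f(k)|\le\eta_k:=\max\{\gamma,(3/4)^k\}\quad\text{for }k\in N.$$

*Step 2: separation.* Let $k\in N_0$. Lemma 3 and $H(N_0)\le4$ give $B(N_0\setminus\{k\},k)\ge e^{-17k}\ge(3/4)^{60k}$. Since $N_0$ is also $\gamma$-separated,
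$$B(N_0\setminus\{k\},k)\ge\eta_k^{60}. \tag{4}$$

*Step 3: interpolation.* The map $\zeta(z)=z/(5n/4-z)$ sends $D$ onto the right half-plane. Since $\zeta(t)/t$ increases on $(0,n]$, we have $\rho(\zeta(j),\zeta(k))\ge\rho(j,k)$. So (4) remains true for the images of the points. With $u=k/n$, we also have
$$\rho(\zeta(k),\zeta(n))=\frac{1-u}{1-3u/5}\le(1-u)^{2/5},$$
because $(1-u)^{3/5}\le1-3u/5$. Thus $B(\zeta(N_0),\zeta(n))\le M(N_0,n)^{2/5}\le e^{-4\Lambda/15}$.

Apply Lemma 10 to $(f\circ\zeta^{-1})^{61}$. Since $\min N_0\ge\Lambda/4$ and $\frac14\ln\frac43>\frac1{14}$, we get
$$\Big(\frac{|a(n)|}8\Big)^{61}\le e^{-4\Lambda/15}+2\max_{k\in N_0}\eta_k\le3\big(\gamma+e^{-\Lambda}\big)^{1/14}.$$
Taking the $61$st root proves the lemma. ∎

**Theorem 13.** *If $N\subseteq\{2,\dots,m-1\}$ is $\gamma$-separated, then $\Delta_n(N,m,\gamma^2)\le18\,(\gamma+M(N,m))^{1/854}$.*

*Proof.* Suppose that $d_k(R,R')\le\gamma^2$ for $k\in N$. For each $m$-slate $T$, let $w_T$ be the sign vector of $R_T-R'_T$. For $s\in[m]$, let $a_{\pi,T}(s)$ be the value of $w_T$ at the $s$th lowest item of $T$ under $\pi$. Define $a:[m]\to[-1,1]$ by
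$$a=\tfrac12\operatorname*{avg}_T\big(\mathrm E_{\pi\sim R}\,a_{\pi,T}-\mathrm E_{\pi\sim R'}\,a_{\pi,T}\big).$$
The value $F_{a_{\pi,T}}(k)$ is the average of $w_T(\pi(S))$ over the $k$-subsets $S$ of $T$. Therefore, for $k\le m$,
$$2F_a(k)=\operatorname*{avg}_T\ \operatorname*{avg}_{S\subseteq T,\,|S|=k}\ \sum_{i\in S}w_T(i)\big(R_S(i)-R'_S(i)\big).$$
Here $S$ is a uniform $k$-slate of $[n]$, so $|F_a(k)|\le d_k(R,R')/2\le\gamma$ for $k\in N$. Also $2a(m)=2F_a(m)=d_m(R,R')$. Now apply Lemma 12 with $m$ in place of $n$. ∎

## 5 A LOWER BOUND

We now build RUMs that are close on every slate of the observed sizes, yet far apart on a typical slate of size $m$. The construction uses two types of items and one real latent variable.

**Theorem 14.** *Let $2\le m\le n$. Let $g$ be a rational function with real coefficients such that $|g|\le1$ on $\{\operatorname{Re}z\ge0\}$. There are RUMs $R^+,R^-$ on $[n]$ such that*
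$$|R^+_S-R^-_S|_1\le|g(|S|)|\ \text{ for every slate }S,\qquad\text{and}\qquad d_m(R^+,R^-)\ge\frac{|g(m)|}{160}.$$

*Proof.* Let $\Phi(z)=g(z)\,m^2/(z+m)^3$. This rational function has all its poles in $\{\operatorname{Re}z<0\}$ and is $O(|z|^{-3})$ at infinity. So $\Phi(z)=\int_0^\infty\varphi(t)e^{-zt}\,dt$ for a real smooth function $\varphi$ on $[0,\infty)$, given by $\varphi(t)=\frac1{2\pi}\int_{\mathbb R}\Phi(iy)e^{iyt}\,dy$. From $|\Phi(iy)|\le m^2(m^2+y^2)^{-3/2}$ we obtain
$$|\varphi(t)|\le\frac1\pi<\frac12,\qquad|\varphi'(t)|\le\frac m\pi .$$

*The RUMs.* Fix a sign $\pm$ and draw $\omega$ uniformly from $[0,1]$. For $t\ge0$, let $X_t\in[0,1]$ be the solution $x$ of
$$x\pm\varphi(t)\,x(1-x)=\omega.$$
The left side goes from $0$ to $1$, with derivative $1\pm\varphi(t)(1-2x)\ge1/2$. So $X_t$ is well defined, and it has density $1\pm\varphi(t)(1-2x)$. Implicit differentiation gives $|dX_t/dt|\le|\varphi'(t)|/2<m$. Hence $t+X_t/m$ is nonnegative and increases to infinity with $t$.

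Call $\lfloor n/2\rfloor$ of the items red and the others blue. Given $\omega$, the items receive independent arrival times $\tau\ge0$, where for $t\geq 0$
$$\Pr[\tau>t]=e^{-t}\ \text{ for a blue item},\qquad\Pr[\tau>t]=e^{-t-X_t/m}\ \text{ for a red item}.$$
Earlier arrivals rank higher, and ties are broken uniformly at random. This defines $R^\pm$.

*Their distance.* Let $S$ have $\alpha$ red and $\beta$ blue items, and let $k=\alpha+\beta$. The winner of $S$ is blue with probability
$$\beta\int_0^\infty e^{-kt}\int_0^1e^{-\alpha x/m}\big(1\pm\varphi(t)(1-2x)\big)\,dx\,dt .$$
The two signs give values that differ by $2\beta\,\Phi(k)\,J(\alpha/m)$, where
$$J(v)=\int_0^1(1-2x)e^{-vx}\,dx=v\int_0^1x(1-x)e^{-vx}\,dx .$$
Items of the same color are equally likely to win, so
$$|R^+_S-R^-_S|_1=4\beta\,|\Phi(k)|\,J(\alpha/m). \tag{5}$$
Since $0\le J\le1/4$, this is at most $k|\Phi(k)|\le|g(k)|$.

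Now let $k=m$. For $0\le v\le1$, Jensen's inequality gives $J(v)\ge(v/6)e^{-v/2}\ge v/10$. Also $\Phi(m)=g(m)/(8m)$. So (5) is at least $|g(m)|\,\alpha\beta/(20m^2)$. Finally, over a uniform $m$-slate,
$$\mathrm E[\alpha\beta]=m(m-1)\frac{\lfloor n/2\rfloor\lceil n/2\rceil}{n(n-1)}\ge\frac{m(m-1)}4\ge\frac{m^2}8. \qquad ∎$$

## 6 WHICH SLATE SIZES DETERMINE A RUM

**Theorem 15.** *Let $c=1/4000$. For all $K\subseteq\{2,\dots,n\}$ and $2\le m\le n$,*
$$\frac{B(K,m)}{160}\le\Delta_n(K,m)\le20\,B(K,m)^c .$$
*For inexact data, let $0\le\delta<1$, let $N$ be any $\sqrt\delta$-net of $K$, and let $E=\sqrt\delta+B(N,m)$. Then*
$$\frac{E^2}{640}\le\Delta_n(K,m,\delta)\le20\,E^c .$$

*Proof.* Let $\gamma=\sqrt\delta$ and $b(z)=\prod_{k\in N}(z-k)/(z+k)$. Then $|b|\le1$ on the closed right half-plane, $|b(m)|=B(N,m)$, and $|b|\le\gamma$ on $K$.

If $\delta=0$, then $N=K$, and Theorem 14 with $g=b$ gives the first lower bound. In general, apply Theorem 14 with $g=b^2$ and with the constant function $g=\delta$. This gives $\Delta_n(K,m,\delta)\ge\max\{B(N,m)^2,\gamma^2\}/160\ge E^2/640$.

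It remains to prove the second upper bound, since the first is its case $\delta=0$. We may assume that $E\le1$, because $\Delta_n\le2$. We may also assume that $m\notin N$, because otherwise $\Delta_n\le\delta\le E$.

Split $N$ into the sizes $N^-$ below $m$ and the sizes $N^+$ above $m$. Both sets are $\gamma$-separated, and $B(N^-,m)B(N^+,m)\le E$. By (1), one of them satisfies $M(\cdot,m)\le E^{1/4}$. Dropping sizes from $K$ can only increase $\Delta_n$. So Corollary 9 gives the bound $3E^{1/4}$ if this set is $N^+$, and Theorem 13 gives $18(2E^{1/4})^{1/854}$ if it is $N^-$. Both are at most $20E^c$. ∎

We have not optimized $c$. Some gap between the exponents is unavoidable for bounds that depend only on $B$. Indeed, suppose that all sizes in $K$ exceed $m$. Then $B/160\le\Delta_n(K,m)\le2\sqrt B$, and both exponents occur:

- For $K=\{h+1,\dots,n\}$ we saw that $\Delta_n=2M$. This is $\Theta(\sqrt B)$ for fixed $m$, since $B/M^2=\prod_{k\in K}(1-m^2/k^2)^{-1}$ is bounded.
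- For fixed $K$ and $n\to\infty$, the error is $O(B\ln(e/B))$ (Theorem 20).

**Corollary 16 (Müntz–Szász criterion).** *Let $K\subseteq\{2,3,\dots\}$, and let $m\ge2$ lie outside $K$. If $\sum_{k\in K}1/k=\infty$, then $\Delta_n(K\cap[n],m)\to0$ as $n\to\infty$. Otherwise, $\inf_{n\ge m}\Delta_n(K\cap[n],m)>0$.*

*Proof.* By (1), $2m/k\le G(k,m)\le3m/k$ for $k\ge2m$. So the nonincreasing positive sequence $B(K\cap[n],m)$ tends to $0$ exactly when the series diverges. ∎

For the primes, Corollary 9 and Mertens' theorem give an error of $O((\log n)^{-m})$ for fixed $m$. In contrast, for every $n$ there are two RUMs that agree on all slates of square size and are a constant distance apart on the average pair.

**Corollary 17 (Small slates with inexact data).** *Let $2\le k\le m/2$, $m\le n$ and $0\le\delta\le1/e$. Let $x=\frac km\min\{k,\ln(1/\delta)\}$. For absolute constants $c_1,C_1>0$,*
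$$c_1e^{-C_1x}\le\Delta_n(\{2,\dots,k\},m,\delta)\le C_1e^{-c_1x}.$$

*Proof.* Let $L=\ln(1/\delta)\in[1,\infty]$, let $N$ be a $\sqrt\delta$-net of $\{2,\dots,k\}$, and let $\sigma=\sum_{j\in N}j$. By (1), $\ln(1/B(N,m))=\Theta(\sigma/m)$. Also $\sqrt\delta\le e^{-x}$. By Theorem 15, it suffices to show that $\sigma=\Theta(k\min\{k,L\})$.

Clearly $\sigma\le k^2$. Any two points of an interval $(y,2y]$ have $\rho\le1/3$, so separation allows at most $1+L$ elements of $N$ in it. Summing over dyadic intervals gives $\sigma\le2k(1+L)$.

Conversely, every integer $t\in(k/2,k]$ has $B(N,t)\le e^{-L/2}$, and so
$$\sum_{j\in N}\min\{k,G(j,t)\}\ge\min\{k,L/2\}.$$
Sum this over all such $t$. There are at least $k/2$ of them, and their reciprocals sum to at most $1$. For a fixed $j$, the terms with $t\ne j$ contribute at most $8j$ by Lemma 3. The term $t=j$, if present, contributes $k\le2j$. Hence $10\sigma\ge(k/2)\min\{k,L/2\}$. ∎

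Thus the quadratic reach of small slates requires accuracy $e^{-\Omega(k)}$. At accuracy $1/\mathrm{poly}(n)$, slates of size at most $k$ predict sizes only up to $O(k\log n)$.

So far we have measured the average error. For the error on the worst slate, larger slates give no help. The reason is the one behind the non-adaptive lower bound of Chierichetti et al. (2023): a slate can be hidden at the bottom of the ranking.

**Corollary 18 (Worst slate).** *Consider the pairs of RUMs on $[n]$ that agree on all slates with size in $K$. The largest value of $|R_T-R'_T|_1$ over such pairs and over $m$-slates $T$ is $\Delta_m(K\cap[m],m)$. It therefore lies between $B(K\cap[m],m)/160$ and $20\,B(K\cap[m],m)^c$.*

*Proof.* Restricting the rankings to $T$ gives two RUMs on $m$ items that agree on the sizes in $K\cap[m]$. Conversely, given such a pair on $T$, place the other $n-m$ items above $T$ in a fixed order. Every slate not contained in $T$ then has the same deterministic winner under both RUMs. ∎

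For $K=\{2,\dots,k\}$ and $k<m\le n$, inequality (1) gives $B(K,m)\le e^{-k^2/n}$. With Corollaries 17 and 18, this shows that $k=\Theta(\sqrt{n\ln(1/\epsilon)})$ is necessary and sufficient for $\ell_1$-error $\epsilon$ on every slate, for all sufficiently small $\epsilon\ge e^{-n}$. Constant $\epsilon$ recovers the threshold of Chierichetti et al. (2024). If the sizes may be chosen freely, far fewer of them are needed.

**Corollary 19 (Number of sizes).** *Let $e^{-n/2}\le\epsilon\le160^{-2}$ and $L=\ln(1/\epsilon)$. There is a set of $O(L\log(n/L))$ sizes that determines every winner distribution of every RUM on $[n]$ to within $\ell_1$-error $\epsilon$. Conversely, if $\Delta_n(K,m)\le\epsilon$ for all $m$, then $|K|=\Omega(L\log(n/L))$.*

*Proof.* For an integer $r\ge L$, let $K$ consist of the numbers $j2^i\in[2,n]$ with $j\in[r]$ and $i\ge0$. Then $|K|\le r(2+\log_2(n/L))$. If $m\notin K$, choose $i\ge1$ with $r2^{i-1}<m\le r2^i$. The interval $[m/2,m)$ contains at least $r/4-1$ multiples of $2^i$, and all of them lie in $K$. So $B(K\cap[m],m)\le3^{1-r/4}$. By Corollary 18, some $r=O(L)$ suffices.

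For the converse, Theorem 15 gives $B(K,m)\le160\epsilon\le e^{-L/2}$. So for every integer $m\in[L,n]$,
$$\sum_{k\in K}\min\{L,G(k,m)\}\ge L/2 .$$
Divide by $m$ and sum over $m$. The right side becomes $\Omega(L\log(n/L))$. On the left, each $k$ contributes $O(1)$. Indeed, the term $m=k$ is at most $1$. By (1), the ranges $m\le k/2$ and $m>2k$ contribute at most $3/2$ each. By Lemma 3, the remaining terms contribute at most $(2/k)\cdot O(k)$. ∎

## 7 CONCLUSIONS

We showed that a single Blaschke product governs how well some slate sizes predict another under an arbitrary RUM, uniformly in the number of items. When the observed slates are larger than the target, polynomial extrapolation is an explicit predictor, and the exponent of $B$ ranges exactly from $1/2$ to $1$. When they are smaller, our exponent is surely far from optimal, and finding the best one is open. It would also be interesting to treat slates drawn from non-uniform distributions, where the reduction to the maximum of a random subset no longer applies.

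## A &nbsp; A SHARPER BOUND FOR LARGE UNIVERSES

When the universe is large and all observed sizes exceed $m$, the lower bound of Theorem 15 is tight up to a logarithmic factor.

**Theorem 20.** *Let $K$ be a nonempty finite set of integers greater than $m$, and let $B=B(K,m)$. Then*
$$\limsup_{n\to\infty}\Delta_n(K,m)\le2e\,B\ln(e/B).$$

*Proof.* Let $R$ and $R'$ agree on the sizes in $K$, and let $w_T$ be the sign vector of $R_T-R'_T$. Apply Lemma 6 to both RUMs, and let $a$ be half the difference of the two resulting functions. Then $|a|\le1$, $F_a=0$ on $K$, and $2F_a(m)=d_m(R,R')$.

Let $\eta=1/\ln(e/B)\in(0,1)$, and define
$$f(z)=\eta m\int_0^1a(\lceil nu\rceil)\,u^{z-1}\,du .$$
This function is holomorphic and bounded by $1$ on $\{\operatorname{Re}z>\eta m\}$. For a positive integer $k\le n$, the number $kf(k)/(\eta m)$ is the expected value of $a$ at the maximum of $k$ independent uniform elements of $[n]$. These elements are distinct except with probability $O(k^2/n)$, so this number is $F_a(k)+O(k^2/n)$. Hence $f=o(1)$ on $K$ and $f(m)=\eta F_a(m)+o(1)$, uniformly in $a$.

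Apply Lemma 10 to $z\mapsto f(z+\eta m)$, and write $\rho_k=\rho(k,m)$. We obtain
$$\eta\,|F_a(m)|\le\prod_{k\in K}\frac{k-m}{k+m-2\eta m}+o(1)=\prod_{k\in K}\frac{\rho_k}{1-\eta+\eta\rho_k}+o(1)\le B^{1-\eta}+o(1).$$
The last step uses the weighted AM–GM inequality $1-\eta+\eta\rho_k\ge\rho_k^{\eta}$. Since $B^{-\eta}\le e$, the theorem follows. ∎
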